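# Memory–copy tradeoffs for one-pass quantum state cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Producing $M$ additional copies of an unknown $d$-dimensional state of rank at most $r$, with global fidelity $1-\varepsilon$, takes $\Theta(Mrd/\varepsilon)$ input copies. For $M=1$ this equals the cost of tomography, and the known optimal cloners use a memory large enough to hold a description of the state. We show that such a memory is unnecessary. A machine with $2\log_2 d+O(1)$ qubits, which sees each input once, produces one additional copy from $O(rd/\varepsilon)$ inputs. For systems of qubits its gate count is linear in the input size. We then prove that further copies do require memory. For one-pass machines with $S$ qubits and a fixed read/write schedule, and for $\varepsilon<1/30$, the copy complexity is $\frac{Mrd}{\varepsilon}(1+M/S)$ up to factors of $\log d$ whenever $2\log_2(2d)\le S\le\min\{d/r,d/32\}$. For polylogarithmic $S\ge 2\log_2(2d)$, it is $M^2rd/\varepsilon$ up to polylogarithmic factors at every rank.

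---

*Introduction—* An unknown quantum state cannot be duplicated exactly [1], but $N$ copies of it can be turned into an approximation of $N+M$ copies. Werner found the best way of doing so for pure states [2]. For states of rank at most $r$, Jeon, Sohn and Oh [3] and, independently, Fanizza, Grinko, Scharnhorst and Spilecki [4] recently showed that

$$N=\Theta(Mrd/\varepsilon)\tag{1}$$

inputs are necessary and sufficient for fidelity $1-\varepsilon$. Their upper bound, which also appears in Ref. [5], applies Werner's map to a random purification. Other recent work treats exact asymptotic fidelities [6] and structured families [7, 8]. We call a cloner *copy-optimal* if it uses $O(Mrd/\varepsilon)$ inputs.

For $M=1$, Eq. (1) is also the sample complexity of tomography. Ref. [3] connects the two tasks by running tomography coherently, preparing the estimate, and uncomputing. This suggests that a cloner must, at some moment, hold as much information about the state as a learner does. Existing implementations fit this picture. The streaming implementation of Werner's map by Mančinska and Theil [9] uses $d$ qubits up to logarithmic factors, and the mixed-state cloner runs that map in dimension $rd$. These memories are exponentially larger than the $\log_2 d$ qubits being copied. Streaming algorithms based on swap tests are known for purifying noisy states [10], but to our knowledge no copy-optimal cloner with small memory was known, nor any tradeoff between memory and copies.

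In this work we address both questions. An *$S$-qubit one-pass cloner* is a sequence of channels acting on a memory of dimension $2^S$. Each step may read one fresh input and may write one output, which is never touched again. The schedule of reads and writes is fixed in advance. The channels are otherwise arbitrary and may depend on the step number. Everything carried between steps, classical or quantum, counts as memory. We require the resulting map $\mathcal T$ to satisfy

$$F\big(\rho^{\otimes(N+M)},\mathcal T(\rho^{\otimes N})\big)\ge1-\varepsilon\tag{2}$$

for every $\rho$ on $\mathbb C^d$ of rank at most $r$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

**Theorem 1.** *Let $d\ge2$, $1\le r\le d$, $M\ge1$ and $0<\varepsilon<1/30$. All implied constants are absolute.*

*(a) If $S\le d/32$, every $S$-qubit one-pass cloner satisfying Eq. (2) has*

$$N=\Omega\!\left(\frac{Mrd}{\varepsilon}+\frac{M^2d\,\min\{r,d/S\}}{\varepsilon\,S\log d}\right).$$

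*(b) For every integer $1\le m\le rd$, there is a one-pass cloner satisfying Eq. (2) with $S=\lceil 2m\log_2(2d)\rceil$ qubits and*

$$N=O\!\left(\frac{Mrd}{\varepsilon}\Big(1+\frac Mm\Big)\right).$$

*If $m=1$ and $d$ is a power of two, it can be implemented with $O(N\log d)$ one- and two-qubit gates and $O(\log d)$ work qubits.*

The theorem has the following consequences.

1. **One additional copy.** The optimal copy complexity is attained with $\lceil2\log_2d\rceil+2$ qubits. At least $\log_2d-1$ qubits are necessary for any $N$ (Lemma S2).
2. **The tradeoff.** For $2\log_2(2d)\le S\le\min\{d/r,d/32\}$, the copy complexity lies within a factor $O(\log d)$ of $\frac{Mrd}{\varepsilon}(1+M/S)$.
3. **All ranks.** For $2\log_2(2d)\le S\le\operatorname{polylog}d$ and large $d$, the copy complexity is $M^2rd/\varepsilon$ up to polylogarithmic factors in $d$. The linear dependence on $M$ in Eq. (1) is therefore paid for with memory.
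4. **Pure states.** The least memory of a copy-optimal cloner is $\min\{M,d\}$, up to polylogarithmic factors in $d$, $M$ and $1/\varepsilon$. The upper bound for $M>d$ is that of Ref. [9].

When $rS>d$, the two bounds of Theorem 1 can differ by a further factor $rS/d$. We do not close this gap.

*Cloning a pure state by search—* The pure case shows why learning can be avoided. The maximally entangled state $|\Gamma\rangle$ of two qudits has overlap $1/\sqrt d$ with $|\psi\rangle|\bar\psi\rangle$, for every $\psi$. Given the Hamiltonian $|\psi\rangle\langle\psi|$, continuous-time search [11] rotates one into the other in time $O(\sqrt d)$. The same square root governs cloning with a verification oracle [12].

Density matrix exponentiation [13, 14] simulates this Hamiltonian by coupling the two qudits weakly to a stream of copies; Ref. [14] already combines it with search. To simulate time $t$, each of $N$ copies is coupled with strength $t/N$. The probability that *any* copy is disturbed is then $O(t^2/N)$, so the copies can be returned as outputs. Taking $t\sim\sqrt d$ gives $N=O(d/\varepsilon)$.

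*Lower bound—* Part (a) says that many clones cannot be obtained much more cheaply than by repeating such searches, as many at a time as fit in memory. Symmetrization, which underlies the bound of Ref. [3], does not preserve the memory size, so we use an entropic argument. Entropies were previously applied to cloning without memory constraints in Ref. [15]. Dividing a computation into intervals is standard in time–space lower bounds [16]. The full proof is in Supplemental Material (SM) Sec. S2.

*Proof sketch of lower bound.* Choose $l\le r$ and $q\approx d/l$, with $q$ at least a constant multiple of $S$. Consider the states $U(\psi\otimes I_l/l)U^\dagger$, where $\psi$ is a pure state on $\mathbb C^q$. For fixed $U$, imagine that the machine takes its inputs from a reservoir of about $q$ copies of $\psi$ and returns its outputs there. We track the Holevo information about $\psi$ in the reservoir and memory together. Each net output adds a constant amount, whereas the memory accounts for only $O(S)$. Since the machine cannot create information, the difference must come from its errors.

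We account for errors by projecting the final state onto success and propagating it *backward*. This places the error of each step on its input, which is independent of the memory. If step $t$ has squared error $\ell_t$, then $\sum_t\ell_t\le2\varepsilon$.

Two effects suppress the information gained from such an error. The memory is only weakly correlated with any one reservoir copy, which gives a factor $S/q$. Moreover, the machine does not know $U$, so only a fraction $1/l^2$ of the squared error points along the family. The gain per step is therefore of order $\sqrt{\ell_tS\log d/(l^2q)}$. Summing over steps gives $M\lesssim\sqrt{N\varepsilon S\log d/(ld)}$. ∎

*Upper bound—* For a mixed state, the search above produces a state proportional to $\rho^2$, in a time that depends on the unknown spectrum. We avoid having to correct the spectrum accurately. It suffices to prepare some state $\sigma\le100\rho$ that commutes with $\rho$, and to insert it at a random position in the stream. Hiding imperfect samples by shuffling comes from classical sample amplification [17]. The full proof is in SM Sec. S3.

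*Proof sketch of upper bound.* We apply a sequence of search pulses, one for each eigenvalue scale $2^{-j}$ down to about $1/r$. Each pulse includes a detuning proportional to $\rho$, which suppresses eigenvalues far above its scale. Over all scales, an eigenvector with eigenvalue $p$ is found with probability at most $p$, and some eigenvector is found with constant probability. Pulse $j$ takes time $O(\sqrt{2^jd})$, so the times sum to $O(\sqrt{rd})$. Failed attempts are repeated with geometrically fewer copies, which avoids a factor $\log(1/\varepsilon)$.

We run $m$ such probes on the same stream. The coupling is chosen so that its expectation in the state of a probe vanishes as an operator on the passing copy. The total disturbance then grows as $m$ rather than $m^2$. ∎

*Relation with tomography—* There are $e^{\Omega(rd)}$ states of rank at most $r$ at constant pairwise distance [18]. A register holding an accurate tomographic estimate therefore needs $\Omega(rd)$ qubits, and so does any cloner obtained from the reduction of Ref. [3]. The cloner of Theorem 1 has the same copy complexity for $M=1$, yet its memory never holds more than $O(\log d)$ bits about the state. In this construction, $rd$ arises as the square of a search time rather than as a number of estimated parameters.

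*Conclusion—* One additional copy of an arbitrary mixed state can be made at the optimal copy complexity by a machine about the size of two copies. For fixed schedules and $rS\lesssim d$, many additional copies obey a memory–copy tradeoff that we have determined up to logarithmic factors. We expect Theorem 1(b) to remain nearly optimal for memories up to order $rd$, but our argument does not reach that range. Lower bounds for machines that choose their schedule adaptively also remain open.

---

# Supplemental Material

## S1. Review of entropies and the symmetric subspace

For $X\ge0$, not necessarily normalized, let $H(X)=-\operatorname{Tr}X\ln X$, and let $D(X\|Y)=\operatorname{Tr}X(\ln X-\ln Y)$. Let $|\psi\rangle$ be a Haar-random unit vector in $\mathbb C^q$, and write $\psi=|\psi\rangle\langle\psi|$. The Holevo information of a family $X_\psi\ge0$ is

$$\chi(X)=H(\mathbb EX_\psi)-\mathbb EH(X_\psi)=\mathbb E\,D(X_\psi\|\mathbb EX_\psi).$$

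It cannot increase under a channel that does not depend on $\psi$.

Let $\Pi_n$ be the projector onto the symmetric subspace of $(\mathbb C^q)^{\otimes n}$, and let $q[n]=\binom{n+q-1}{n}$ be its rank. We use the standard identities

$$\mathbb E\,\psi^{\otimes n}=\frac{\Pi_n}{q[n]},\qquad \operatorname{Tr}_n\Pi_n=\frac{q[n]}{q[n-1]}\Pi_{n-1},\qquad\frac{q[n]}{q[n-1]}=\frac{n+q-1}{n}.\tag{S1}$$

We also use Klein's inequality [19] in the following form. If $f\in C^2(\mathbb R)$ satisfies $f''\le2\kappa$, then for Hermitian matrices $A$ and $E$,

$$\operatorname{Tr}f(A+E)\le\operatorname{Tr}f(A)+\operatorname{Tr}f'(A)E+\kappa\operatorname{Tr}E^2.\tag{S2}$$

Let $\mathcal M$ be a memory of dimension $2^S$ with $S\ge1$. For a family $\omega_\psi\ge0$ on $\mathcal M$ with $\operatorname{Tr}\omega_\psi\le1$, define

$$a(\omega)=\mathbb E\operatorname{Tr}\omega_\psi,\qquad\Omega_n=\mathbb E\,\psi^{\otimes n}\otimes\omega_\psi,\qquad\chi_n(\omega)=H(\Omega_n)-\mathbb EH(\omega_\psi),$$

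$$\Phi_n(\omega)=\chi_n(\omega)-a(\omega)\ln q[n],\qquad\delta_n(\omega)=\Phi_{n-1}(\omega)-\Phi_n(\omega).$$

Thus $\chi_n$ is the Holevo information of the memory together with $n$ copies of $\psi$, and $\Phi_n$ is the part not accounted for by the copies.

**Lemma S1.** *For every $n$, $0\le\Phi_n(\omega)\le2S$.*

*Proof.* Put $a=a(\omega)$ and $\bar\omega=\mathbb E\omega_\psi$. Expanding the relative entropies gives

$$\Phi_n=\mathbb E\,D(\psi^{\otimes n}\otimes\omega_\psi\,\|\,\psi^{\otimes n}\otimes\bar\omega)-D\big(\Omega_n\,\|\,\tfrac{\Pi_n}{q[n]}\otimes\bar\omega\big),$$

which is nonnegative by joint convexity. For the upper bound, $H(\omega_\psi)\ge0$ and $H(\Omega_n)\le a\ln(q[n]2^S/a)$. Hence $\Phi_n\le S\ln2+1/e\le2S$. ∎

## S2. Lower bound

We begin with the minimum memory of any cloner.

**Lemma S2.** *A one-pass cloner satisfying Eq. (2) has $2^S\ge(1-\varepsilon)d$.*

*Proof.* Some step writes without reading. For a pure input $\varphi$ on $\mathbb C^d$, its output is $\mathcal N(\omega_\varphi)\le\mathcal N(I)$, where $\mathcal N$ is a fixed channel and $\omega_\varphi$ is the memory state. Averaging over $\varphi$ gives $1-\varepsilon\le\operatorname{Tr}\mathcal N(I)/d=2^S/d$. ∎

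In particular, $S\ge1$ and $\ln d\le2S$. The next lemma bounds the information that an error can add in one step.

**Lemma S3 (One-step inequality).** *Let $n\ge q\ge32$ and $i\in\{0,1\}$. Let $J:(\mathbb C^q)^{\otimes i}\otimes\mathcal M\to\mathcal H$ be an isometry that does not depend on $\psi$, and put $B_\psi=J(|\psi\rangle^{\otimes i}\otimes I_{\mathcal M})$. Suppose that $x_\psi\in\mathcal M\otimes\mathcal R$ and*

$$x'_\psi=B_\psi x_\psi+\xi_\psi\in\mathcal H\otimes\mathcal R,\qquad B_\psi^\dagger\xi_\psi=0,\qquad\|x'_\psi\|\le1.$$

*Let $\omega_\psi$ and $Y_\psi$ be the operators obtained from $x_\psi$ and $x'_\psi$ by tracing out $\mathcal R$. Set $\ell=\mathbb E\|\xi_\psi\|^2$ and $\ell'=\mathbb E\|J^\dagger\xi_\psi\|^2$. Then $\delta_n(\omega)\ge0$, and*

$$\chi\big(\psi^{\otimes(n-i)}\otimes Y_\psi\big)\le\chi_n(\omega)+\ell\ln q[n]+\mathcal E,$$

*where*

$$\mathcal E=6\sqrt{\ell'\Big(\delta_n(\omega)+\frac1q\Big)\ln q}+\ell\Big(2+\ln\frac{\dim\mathcal H}{\ell}\Big).$$

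*Proof.* See Sec. S4.1. ∎

**Proof of Theorem 1(a).** The bound $N=\Omega(Mrd/\varepsilon)$ holds for every channel satisfying Eq. (2) when $d\ge2$ and $\varepsilon<1/30$ [3]. If $M\le C_1S$ for a constant $C_1$, it implies the second term as well. We may therefore assume $M\ge C_1S$, with $C_1$ a large absolute constant. Below, $C$ denotes absolute constants independent of $C_1$.

*The hard family.* Set

$$h=32S,\qquad l=\min\{r,\lfloor d/h\rfloor\},\qquad q=\lfloor d/l\rfloor.$$

Then $l\ge1$, $q\ge h$ and $lq\ge d/2$. Identify a subspace of $\mathbb C^d$ with $\mathbb C^q\otimes\mathbb C^l$, and let $U$ be a Haar-random unitary on it. Define the isometry $W=U(|\psi\rangle\otimes I_l)$ and the projector $P=WW^\dagger$. The input is $\rho=P/l$. We purify it as $|\Psi\rangle=(W\otimes I)|\Gamma_l\rangle$, where $|\Gamma_l\rangle$ is maximally entangled on $\mathbb C^l\otimes\mathbb C^l$.

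*Backward propagation.* Steps that neither read nor write can be merged with a neighbor, so the machine has $T\le2N+M$ steps. We may assume that its initial state $|0\rangle$ is pure. Let $V_t$ be a Stinespring isometry of step $t$, with an environment of dimension at most $(d2^S)^2$.

Let $\mathcal H_t$ consist of the memory together with the output, the environment and the purifying register of step $t$, whichever are present. Then $\ln\dim\mathcal H_t=O(S)$. Define the isometry $B_t:\mathcal M\to\mathcal H_t$ by $B_t=V_t(|\Psi\rangle\otimes I)$ if the step reads, and by $B_t=V_t$ otherwise.

The purified final state is $y=B_T\cdots B_1|0\rangle$. Define

$$x_T=P^{\otimes(N+M)}y,\qquad x_{t-1}=B_t^\dagger x_t,\qquad\xi_t=x_t-B_tx_{t-1},$$

where the projectors act on the outputs. These vectors depend on $(U,\psi)$ only through $W$.

We have $B_t^\dagger\xi_t=0$, and so $\|x_t\|^2=\|x_{t-1}\|^2+\|\xi_t\|^2$. The ideal output is supported on $P^{\otimes(N+M)}$. Equation (2) and monotonicity of fidelity therefore give $\langle0|x_0\rangle=\langle y|x_T\rangle\ge1-\varepsilon$. It follows that

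$$\frac78\le\|x_t\|^2\le1,\qquad\sum_{t=1}^T\|\xi_t\|^2\le2\varepsilon.\tag{S3}$$

Backward propagation does not act on earlier outputs. Hence every output register present in $x_t$ lies exactly in the range of $P$.

*Most of the error is irrelevant.* For a reading step, define

$$J_t(|b\rangle\otimes|\mu\rangle)=V_t\big((U\otimes I)(|b\rangle\otimes|\Gamma_l\rangle)\otimes|\mu\rangle\big),\qquad b\in\mathbb C^q,\ \mu\in\mathcal M.$$

For the other steps, let $J_t=V_t$. For fixed $U$, each step now has the form required by Lemma S3. Let $\ell_t$ and $\ell'_t$ be the corresponding averages over $\psi$, and let $\bar\ell_t=\mathbb E_U\ell_t$. We claim that

$$\mathbb E_U\,\ell'_t\le\bar\ell_t/l^2.\tag{S4}$$

For a step that does not read, $\ell'_t=0$. For a reading step, condition on $\psi$ and $W$, which fixes $\xi_t$. Complete $\psi$ to an orthonormal basis by vectors $b_1,\dots,b_{q-1}$, and put $|\Psi_j\rangle=(U\otimes I)(|b_j\rangle\otimes|\Gamma_l\rangle)$. Since $B_t^\dagger\xi_t=0$,

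$$\|J_t^\dagger\xi_t\|^2=\sum_{j=1}^{q-1}\|\langle\Psi_j|V_t^\dagger\xi_t\|^2.$$

Under the conditioning, each $U(|b_j\rangle\otimes I_l)$ is a Haar-random isometry into the range of $P^\perp=I_{ql}-P$, which has dimension $(q-1)l$. Therefore

$$\mathbb E\,|\Psi_j\rangle\langle\Psi_j|=\frac{P^\perp\otimes I_l}{(q-1)l^2}.$$

Summing over $j$ proves Eq. (S4).

*One interval.* Let $u_t$ be the number of writes minus the number of reads in the first $t$ steps. It changes by at most one per step, with $u_0=0$ and $u_T=M$. For $1\le j\le\lfloor M/h\rfloor$, let $t_j$ be the first time at which $u_t=jh$. Let $s_j$ be the last time before $t_j$ at which $u_t=(j-1)h$. The intervals $(s_j,t_j]$ are disjoint, and $(j-1)h\le u_t\le jh$ on $[s_j,t_j]$.

Fix $U$, $j$ and an integer $k\in(q,2q]$. On this interval, put $n_t=k+u_t-(j-1)h$, so that $k\le n_t\le k+h$. Let $\omega_t$ be the family of memory marginals of $x_t$, and write $a_t=a(\omega_t)$.

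If step $t$ writes, its output in $x_t$ lies in the range of $P$. Applying $U^\dagger$ and discarding $\mathbb C^l$ then extracts an exact copy of $\psi$. Thus a channel independent of $\psi$ maps the family on the left of Lemma S3, with $n=n_{t-1}$, to $\psi^{\otimes n_t}\otimes\omega_{t,\psi}$. Data processing gives

$$\chi_{n_t}(\omega_t)\le\chi_{n_{t-1}}(\omega_{t-1})+\ell_t\ln q[k+h]+\mathcal E_t.$$

Sum this over the interval, using $\ell_t=a_t-a_{t-1}$, and apply Lemma S1 at both ends. We obtain

$$a_{s_j}\ln\frac{q[k+h]}{q[k]}-2S\le\sum_{t\in(s_j,t_j]}\mathcal E_t.$$

For $n\le3q$, Eq. (S1) gives $q[n]/q[n-1]\ge7/6$. Since $\ln(7/6)\ge1/7$ and $a_{s_j}\ge7/8$, the left side is at least $h/8-2S=h/16$.

*Summing the intervals.* Choose $k$ uniformly from the integers in $(q,2q]$. For fixed $t$ and $U$, the index $n_{t-1}$ ranges over $q$ consecutive values, while $\omega_{t-1}$ does not depend on $k$. The differences $\delta_n$ telescope, so Lemma S1 gives

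$$\mathbb E_k\,\delta_{n_{t-1}}(\omega_{t-1})\le2S/q.$$

For the second term of $\mathcal E_t$, put $\beta=1/(l^2q)\ge d^{-2}$. The inequality $x\ln(1/x)\le\sqrt x$ implies $\ell\ln(1/\ell)\le2\ell\ln d+\sqrt{\ell\beta}$. With Eq. (S4) and Jensen's inequality, these estimates yield

$$\mathbb E_{U,k}\,\mathcal E_t\le C\sqrt{\frac{\bar\ell_tS\ln d}{l^2q}}+CS\bar\ell_t.$$

Now sum over all intervals. By Eq. (S3) and the Cauchy–Schwarz inequality,

$$\frac M{32}\le\Big\lfloor\frac Mh\Big\rfloor\frac h{16}\le C\sqrt{\frac{(2N+M)\,\varepsilon S\ln d}{l^2q}}+CS.$$

Since $q\ge\ln d$, the term $M$ under the square root contributes at most $C\sqrt{MS}$. For large $C_1$, this contribution and $CS$ are absorbed by the left side. Hence

$$N=\Omega\!\left(\frac{M^2l^2q}{\varepsilon S\ln d}\right).$$

Finally, $lq\ge d/2$ and $l\ge\min\{r,d/(64S)\}$, which proves the claim. ∎

## S3. Upper bound

Write $\rho=\sum_ap_a|a\rangle\langle a|$, and fix a purification $|\Psi\rangle$. A *probe* consists of two qudits $A,B$ and a control $C$ with basis $|0\rangle,\dots,|3\rangle$. It starts in $|\Gamma\rangle_{AB}|0\rangle_C$, where $|\Gamma\rangle=d^{-1/2}\sum_a|a\rangle|\bar a\rangle$ does not depend on the eigenbasis. A probe whose control is $|3\rangle$ is *finished*, and any other probe is *active*.

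Let $\mathsf F$ swap $A$ with the passing copy, and let $\Gamma=|\Gamma\rangle\langle\Gamma|$. For $0\le j\le j_*:=\lceil\log_2r\rceil$, define the anti-Hermitian operator

$$G_j=\sqrt{\frac{2^jd}{12}}\,\big(\mathsf F\Gamma\otimes|1\rangle\langle0|-\Gamma\mathsf F\otimes|0\rangle\langle1|\big)+2^j\,\mathsf F\otimes\big(|2\rangle\langle1|-|1\rangle\langle2|\big).\tag{S5}$$

It vanishes on finished probes. Since $2^j\le2d$, the norms of its two terms sum to at most $\sqrt{3\cdot2^jd}$. Its average $\bar G_j=\langle\Psi|G_j|\Psi\rangle$ over the passing copy is obtained by replacing $\mathsf F$ with $\rho_A$.

An *ideal pulse* applies $e^{\bar G_j}$, measures $C$, and sets $C$ to $|3\rangle$ if the outcome is $1$ or $2$. An *ideal round* consists of the pulses $j=0,\dots,j_*$.

**Lemma S4 (One round).** *An ideal round finishes a fresh probe with probability at least $1/100$. Conditioned on finishing, register $A$ is in a state $\sigma$ that is diagonal in the basis $\{|a\rangle\}$ and satisfies $\sigma\le100\rho$. After any pulse that does not finish it, the probe is back in its initial state.*

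*Proof.* See Sec. S4.2. ∎

The machine simulates a pulse with $b$ copies by applying $e^{\mathbf G_j/b}$ to each copy in turn and then writing that copy out. Here $\mathbf G_j$ is the sum of $G_j$ over all probes. The amplitude for returning one copy undisturbed, together with its purification, is the contraction $K=\langle\Psi|e^{\mathbf G_j/b}|\Psi\rangle$.

**Lemma S5 (Shared stream).** *If $k$ probes are in their initial state and the others are finished, their joint unit vector $v$ satisfies*

$$\|K^bv-e^{\bar{\mathbf G}_j}v\|\le\frac{6k\,2^jd}{b}.$$

*The finished probes may be entangled with other registers.*

*Proof.* See Sec. S4.3. ∎

**Proof of Theorem 1(b).** For an integer $n\ge rd$, we first construct a *batch* that reads $O(n)$ copies and produces $m$ additional copies with infidelity $O(mrd/n)$.

*Preparation.* Start with $m$ fresh probes, and put $\kappa=0.99^{1/4}$. Run rounds $i=0,\dots,R-1$, where $R=O(\log n)$ is chosen so that $\kappa^{4R}\le1/n$. Simulate pulse $j$ of round $i$ with

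$$b_{ij}=\big\lceil n\,\kappa^i\,2^{(j-j_*)/2}\big\rceil$$

copies. In total this uses $O(n)+R(j_*+1)=O(n)$ copies.

Compare this with the ideal process, which applies ideal pulses and leaves the stream untouched. In the ideal process the probes are independent. By Lemma S4, the number $k$ of active probes at any pulse of round $i$ satisfies

$$\mathbb Ek^2\le m\,\mathbb Ek\le m^2\kappa^{4i}.$$

For the analysis, record all measurement outcomes in an environment, and project every copy of the real process onto $|\Psi\rangle$. The real process is then a product of contractions. Its distance from the ideal final vector is at most the sum of the errors of the individual pulses on the ideal intermediate vectors. Different measurement histories are orthogonal, so Lemma S5 bounds this sum by

$$\sum_{i,j}\frac{6m\kappa^{2i}\,2^jd}{b_{ij}}\le\frac{6m\,2^{j_*}d}{n}\sum_{i,j}\kappa^i2^{(j-j_*)/2}=O\Big(\frac{mrd}n\Big).$$

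The real and ideal states of the stream and probes therefore have fidelity $1-O(mrd/n)$.

In the ideal state, the $m$ registers $A$ are independent of each other and of the stream. Each is in the state $\sigma'=(1-f)\sigma+fI/d$, where $f\le1/n$ is the probability that the probe never finishes.

*Insertion.* Put $L=\lceil n/m\rceil+1$, and treat the probes one at a time. Pass $L-1$ fresh copies from input to output. Choose a uniformly random position $i\in\{1,\dots,L\}$, and if $i<L$, swap $A$ with the $i$th copy as it passes. Then write $A$ as output number $L$.

The schedule of this procedure is fixed. The position can be sampled as the stream passes, by swapping at position $i$ with probability $1/(L-i+1)$ if no swap has occurred yet. This needs one flag, for which we reuse $C$. Since $m\le n$, all insertions together read at most $2n$ copies.

If $A$ is in the state $\sigma$, the $L$ outputs are in the state

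$$\zeta=\frac1L\sum_{i=1}^L\rho^{\otimes(i-1)}\otimes\sigma\otimes\rho^{\otimes(L-i)}.$$

Both $\zeta$ and $\rho^{\otimes L}$ are diagonal in the product eigenbasis, with likelihood ratio $Z=L^{-1}\sum_i\sigma_{a_ia_i}/p_{a_i}$. Under $\rho^{\otimes L}$, this ratio has mean $1$ and variance at most $100/L$. Hence

$$1-F(\rho^{\otimes L},\zeta)\le\mathbb E(\sqrt Z-1)^2\le\mathbb E(Z-1)^2\le100/L.$$

By concavity of $F$, replacing $\sigma$ with $\sigma'$ costs at most $f$. In the ideal process, the $m$ insertions therefore have total infidelity $O(m^2/n)$, which is $O(mrd/n)$ because $m\le rd$. Monotonicity of fidelity and the triangle inequality for $\sqrt{1-F}$ show that the real batch has infidelity $O(mrd/n)$.

*Repetition.* Run $\lceil M/m\rceil$ independent batches, using fewer probes in the last one if necessary. Fidelity is multiplicative, so the total infidelity is $O(Mrd/n)$. This is at most $\varepsilon$ for a suitable $n=O(Mrd/\varepsilon)$. The machine reads $O(\lceil M/m\rceil n)$ copies, and its memory has dimension $(4d^2)^m$, as claimed.

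*Gate count.* For $m=1$, replace $e^{G_j/b}$ by the product of the exponentials of the two terms of Eq. (S5). This adds an error $O(2^jd/b^2)$ per copy on an active probe and none on a finished probe. It therefore changes only the constant in Lemma S5.

Conjugation by $\mathsf F$, controlled on $C=1$, removes $\mathsf F$ from both terms. The second exponential becomes a rotation of $C$. The first becomes a rotation of $C$ controlled on $AB$ being in the state $|\Gamma\rangle$. When $d$ is a power of two, each of these operations takes $O(\log d)$ gates and work qubits. The same holds for initialization and for each insertion step. ∎

## S4. Proof of technical lemmas

### S4.1. Proof of Lemma S3

We first compare the memory with $n$ and with $n-1$ reservoir copies. We then expand the entropy around the error-free state.

*A second-moment bound.* Write $a=a(\omega)$, $\delta=\delta_n(\omega)$, and

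$$\Omega=\Omega_n=\sum_\alpha p_\alpha|u_\alpha\rangle\langle u_\alpha|,\qquad\Theta=\frac{q[n-1]}{q[n]}\,\Omega_{n-1}\otimes I=\sum_\beta\theta_\beta|v_\beta\rangle\langle v_\beta|,$$

where $I$ acts on the $n$th copy. Since $\psi\le I$ and $n\ge q$, we have $\Omega\le2\Theta$.

Following Nussbaum and Szkoła [20], give the pair $(\alpha,\beta)$ the weight $p_\alpha|\langle u_\alpha|v_\beta\rangle|^2$. On pairs of positive weight, define $X=\ln(p_\alpha/\theta_\beta)$. Write $\langle\cdot\rangle$ for the weighted sum, so that $\langle1\rangle=a$. By Eq. (S1) and $\Omega\le2\Theta$,

$$\langle X\rangle=\delta,\qquad\langle e^{-X}\rangle\le\operatorname{Tr}\Pi_n\Theta=a,\qquad\langle e^X\rangle=\operatorname{Tr}\Omega^2\Theta^{-1}\le2.$$

The first two relations give $0\le\langle e^{-X}-1+X\rangle\le\delta$.

Let $\lambda=2\ln q\ge2$. For $x\le\lambda$ we have $x^2\le(2+\lambda)(e^{-x}-1+x)$. This follows from Taylor's theorem when $x\le0$, and from $e^{-x}\ge(2-x)/(2+x)$ when $x\ge0$. For $x>\lambda$ we have $x^2\le\lambda^2e^{x-\lambda}$. Consequently,

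$$\langle X^2\rangle\le(2+\lambda)\delta+2\lambda^2e^{-\lambda}\le8\Big(\delta+\frac1q\Big)\ln q.\tag{S6}$$

*The entropy of the average.* If $\ell=0$, the lemma follows from isometric invariance, so assume $\ell>0$. The operator $\bar Y=\mathbb E\,\psi^{\otimes(n-i)}\otimes Y_\psi$ has rank at most $q[n]\dim\mathcal H$. Set

$$\tau=\frac{\ell}{q[n]\dim\mathcal H},\qquad H_\tau(Z)=-\operatorname{Tr}Z\ln(Z+\tau).$$

Since $0\le p\ln(1+\tau/p)\le\tau$, we have $H(\bar Y)\le H_\tau(\bar Y)+\ell$ and $H_\tau(\Omega)\le H(\Omega)$.

Let $f(x)=-x^2\ln(x^2+\tau)$. Then $f'(x)=-2xg(x^2)$, where

$$g(p)=\ln(p+\tau)+\frac p{p+\tau},\qquad p\,g'(p)=1-\Big(\frac\tau{p+\tau}\Big)^2\in[0,1].$$

Thus $f''\le2\ln(1/\tau)$, and $g(p)$ is $1$-Lipschitz as a function of $\ln p$.

Regard the families $|\psi\rangle^{\otimes(n-i)}\otimes B_\psi x_\psi$ and $|\psi\rangle^{\otimes(n-i)}\otimes\xi_\psi$ as finite-rank operators $A$ and $E$. Their columns are indexed by $\psi$, with Haar measure, and by a basis of $\mathcal R$. Then

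$$\bar Y=(A+E)(A+E)^\dagger,\qquad AA^\dagger=J\Omega J^\dagger,\qquad\|E\|_2^2=\ell.$$

Apply Eq. (S2) to the Hermitian dilations $\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&E\\E^\dagger&0\end{smallmatrix}\right)$, and divide by two. This gives

$$H_\tau(\bar Y)\le H_\tau(\Omega)-2\operatorname{Re}\mathbb E\langle w_\psi|g(\Omega)|z_\psi\rangle+\ell\ln(1/\tau),$$

where $w_\psi=|\psi\rangle^{\otimes(n-i)}\otimes J^\dagger\xi_\psi$ and $z_\psi=|\psi\rangle^{\otimes n}\otimes x_\psi$.

If $i=0$, then $w_\psi=0$. If $i=1$, the condition $B_\psi^\dagger\xi_\psi=0$ says that the $n$th copy of $w_\psi$ is orthogonal to $\psi$. Since $g(\Theta)$ acts trivially on that copy, $\langle w_\psi|g(\Theta)|z_\psi\rangle=0$. In either case, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\big|\mathbb E\langle w_\psi|g(\Omega)|z_\psi\rangle\big|^2&\le\ell'\,\big\|(g(\Omega)-g(\Theta))\Omega^{1/2}\big\|_2^2\\&=\ell'\sum_{\alpha,\beta}p_\alpha|\langle u_\alpha|v_\beta\rangle|^2\big(g(p_\alpha)-g(\theta_\beta)\big)^2\le\ell'\langle X^2\rangle.\end{aligned}$$

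Together with Eq. (S6), this proves

$$H(\bar Y)\le H(\Omega)+6\sqrt{\ell'(\delta+1/q)\ln q}+\ell\ln\frac{q[n]\dim\mathcal H}{\ell}+\ell.\tag{S7}$$

*The average entropy.* The operator $\omega_\psi=B_\psi^\dagger Y_\psi B_\psi$ is a compression of $Y_\psi$. Its ordered eigenvalues, padded with zeros, are therefore at most those of $Y_\psi$. The function $p-p\ln p$ increases on $[0,1]$, and $\operatorname{Tr}Y_\psi-\operatorname{Tr}\omega_\psi=\|\xi_\psi\|^2$. Hence

$$\mathbb EH(Y_\psi)\ge\mathbb EH(\omega_\psi)-\ell.$$

Subtracting this from Eq. (S7) proves the lemma. ∎

### S4.2. Proof of Lemma S4

Fix $j$, and put $\nu_a=2^jp_a$ and $g_a=\sqrt{p_a\nu_a/12}$. For $0\le t\le1$, Eq. (S5) gives

$$\phi(t):=e^{t\bar G_j}|\Gamma\rangle|0\rangle=c(t)|\Gamma\rangle|0\rangle+\sum_a|a\rangle|\bar a\rangle\big(x_a(t)|1\rangle+y_a(t)|2\rangle\big),\tag{S8}$$

with real coefficients. In particular, outcome $0$ restores the initial state. Writing $z_a=x_a+\mathrm iy_a$, the equations of motion are

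$$\dot c=-\sum_ag_a\operatorname{Re}z_a,\qquad\dot z_a=g_ac+\mathrm i\nu_az_a,\qquad c(0)=1,\quad z_a(0)=0.$$

Indices with $p_a=0$ have $z_a=0$ and can be omitted.

Let $Q_a(t)=\int_0^te^{\mathrm i\nu_as}\,ds$, so that $|Q_a(t)|\le k_a:=\min\{1,2/\nu_a\}$. Solving for $z_a$ and integrating by parts gives

$$z_a(t)=g_a\Big(Q_a(t)+\int_0^tQ_a(t-s)\,\dot c(s)\,ds\Big).\tag{S9}$$

With $\Delta=\int_0^1|\dot c|\,dt$, it follows that $|z_a|\le(1+\Delta)g_ak_a$. Substituting this in the equation for $\dot c$ yields

$$\Delta\le(1+\Delta)\sum_ag_a^2k_a\le(1+\Delta)/6,$$

so $\Delta\le1/5$.

*Upper bound.* The pulse finishes the probe and leaves $|a\rangle$ in register $A$ with probability

$$|z_a(1)|^2\le\frac{36}{25}\cdot\frac{p_a}{12}\min\{\nu_a,4/\nu_a\}.$$

As $j$ increases, $\nu_a$ doubles, so the minima sum to at most $8$. Over a whole round, the unnormalized state of $A$ on finishing is thus diagonal and at most $\rho$.

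*Lower bound.* If $p_a>1/(2r)$, some $j\le j_*$ has $1/2<\nu_a\le1$. For this $j$, $|Q_a(1)|\ge2\sin(1/2)>0.95$. Equation (S9) then gives $|z_a(1)|\ge3g_a/4$, and hence $|z_a(1)|^2\ge3p_a/128$.

Since $\rho$ has rank at most $r$, these eigenvalues have total weight at least $1/2$. The success probabilities of the individual pulses therefore sum to at least $3/256$. The round succeeds with probability at least $1-e^{-3/256}>1/100$. Dividing the unnormalized state by this probability gives $\sigma\le100\rho$. ∎

### S4.3. Proof of Lemma S5

We suppress the index $j$ and the finished probes, on which $G$ vanishes. Write the vector of Eq. (S8) as $\phi=\sum_{\alpha=0}^2\phi_\alpha\otimes|\alpha\rangle$, where $\phi_\alpha=\sum_a\phi_{\alpha,a}|a\rangle|\bar a\rangle$ has real coefficients and $\Gamma\phi_0=\phi_0$. As an operator on the passing copy,

$$\langle\phi_\alpha|\mathsf F|\phi_\beta\rangle=\sum_a\phi_{\alpha,a}\phi_{\beta,a}|a\rangle\langle a|.$$

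This is symmetric in $\alpha$ and $\beta$. The terms of Eq. (S5) therefore cancel in pairs, and $\langle\phi|G|\phi\rangle=0$ as an operator.

Expand the expectation of $\mathbf G^4$ in $|\Psi\rangle\otimes\phi^{\otimes k}$ as a sum over four probe indices. A term vanishes if some index occurs exactly once, because taking the expectation over that probe replaces its factor by zero. At most $k+3k(k-1)\le3k^2$ terms remain. Hence

$$\|\mathbf G^2(|\Psi\rangle\otimes\phi^{\otimes k})\|\le\sqrt3\,k\|G\|^2.$$

The same argument gives $\|\bar{\mathbf G}^2\phi^{\otimes k}\|\le\sqrt3\,k\|G\|^2$.

For anti-Hermitian $Z$, Taylor's formula gives $\|(e^Z-I-Z)w\|\le\|Z^2w\|/2$. The operators $K$ and $e^{\bar{\mathbf G}/b}$ agree to first order in $1/b$, so

$$\big\|(K-e^{\bar{\mathbf G}/b})\,\phi(t)^{\otimes k}\big\|\le\frac{\sqrt3\,k\|G\|^2}{b^2}\le\frac{6k\,2^jd}{b^2}.$$

Since $K$ is a contraction, summing over $t=0,1/b,\dots,(b-1)/b$ proves the lemma. ∎
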